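\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{prob}{Problem}[section]
\newtheorem{algo}{Algorithm}[section]
\newtheorem{assum}{Assumption}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\begin{center}
{\large\bf Sharp Dependence on the Number of Users in Parallel and Incremental Subgradient Methods for Least Absolute Deviations}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract:}
Each of $I$ users holds one function $|\ip{a^{(i)}}{x}+b^{(i)}|$ on $\R^d$ with $\|a^{(i)}\|\le1$, and the sum $f$ is minimized without constraints. The step sizes $\lambda_n\in(0,1]$ are nonsummable and satisfy $\lambda_{n+1}/\lambda_n\to1$. For $I\ge750$ and $d\ge4$, we determine the worst value of $\limsup_n(f(x_n)-f^\star)/\lambda_n$ up to absolute constants. It has order $I\min\{I,d\}$ for the parallel subgradient method and $I^2\min\{I,d\}$ for the cyclic incremental subgradient method. When $d\ge I$, the orders are therefore $I^2$ and $I^3$, a factor $I$ above the constants stated by Iiduka (2016). The lower bounds need no adversarial initial point or subgradient oracle. For each method, a single instance produces an error of the maximal order infinitely often, for all these step sizes and from every initial point, under the convention $\mathrm{sgn}(0)=1$. Under any other choice of subgradients it does so from almost every initial point.

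\medskip
\noindent{\bf Keywords:} incremental subgradient method, last iterate, least absolute deviations, lower bound, parallel subgradient method\\
{\bf Mathematics Subject Classification:} 65K05, 90C25, 90C60

\section{Introduction}

This paper concerns a network of $I$ users who jointly minimize the sum $f$ of their private convex functions, and the accuracy that is lost when $I$ is large. Iiduka \cite{iiduka} analyzed a parallel and an incremental subgradient method for this task under fixed point constraints. Corollaries 3.1 and 4.1 of \cite{iiduka} isolate the role of $I$ by taking every constraint mapping to be the identity. For subgradients of norm at most one, and under the hypotheses of the convergence theorems there, they state that for all large $n$,
\begin{equation}\label{claimed}
f(x_n)-f^\star\le I\lambda_n\ \ \text{(parallel)},\qquad
f(x_n)-f^\star\le \tfrac12I(I+1)\lambda_n\ \ \text{(incremental)}.
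\end{equation}

The proofs infer an eventual inequality from a statement about a limit, and \eqref{claimed} cannot hold in that generality. For $I=1$, $f(x)=x^2/2$ and $\lambda_n=1/(4n+4)$, the error has order $n^{-1/2}$. This objection concerns only the rate in $n$, and it disappears for polyhedral functions. It leaves open how the constant depends on the number of users. We answer this question when each user holds the absolute value of one affine function. Such functions appear in the experiments of \cite{iiduka}, and their sum is the objective of least absolute deviations regression.

The orders in \eqref{claimed} are correct for the limit inferior \cite{nedic}, and limit cycles of the incremental method attain the order $I^2$ \cite[Section 8.2]{bno}. The last iterate is more delicate. In high dimension, the subgradient method with standard step sizes loses a logarithmic factor \cite{harvey,zamani}; see \cite{kornowski} for general step sizes and \cite{liuzhou} for upper bounds on shuffled incremental methods. Koren and Segal \cite{koren} asked what happens in fixed dimension $d$. After a lower bound of order $\log d$ in \cite{liulu}, Beretta, Cesari, Colomboni, and Paudice \cite[Theorems 3 and 8]{beretta} showed that, with a constant step size and a long horizon, the loss is a factor of order $d$.

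The work closest to ours is \cite{beretta}. Its hard function is a maximum of linear functions. The large error occurs at a prescribed horizon, from a prescribed initial point, with prescribed subgradients. Giving a copy of that function to every user yields an error of order $Id\lambda$ for the incremental method. Such examples do not decide whether large errors recur on a fixed instance, whether they occur in typical runs, or whether they occur when each user holds one data point.

Our contribution is to prove that all three happen, and that the factors $d$ and $I^2$ multiply in the incremental method. Let $D:=\min\{I,d\}$, where $I\ge750$ and $d\ge4$. For slowly varying nonsummable step sizes (Assumption \ref{as:step}), the worst value of $\limsup_n(f(x_n)-f^\star)/\lambda_n$ is
\[
\Theta(ID)\ \ \text{(parallel, Theorem \ref{thm:par})},\qquad
\Theta(I^2D)\ \ \text{(incremental, Theorem \ref{thm:inc})}.
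\]
The hard instances depend only on $I$ and $d$. They are hard from every initial point if $\mathrm{sgn}(0)=1$, and from almost every initial point for any choice of subgradients. For diminishing steps, the orders $I^2$ and $I^3$ persist when one user is strictly convex, as required in \cite{iiduka}.

The upper bounds adapt the obtuse-angle argument of \cite{beretta}. Raising the objective in stages of geometrically decreasing length is also a feature of the example in \cite{beretta}. The new part is a mechanism that carries out these stages by itself. Three hinge functions form a switch with hysteresis, and each change of its state raises one more coordinate. A slow drift disables the switch, lets the coordinates return to zero, and enables it again. In the incremental method, a further group of users produces a rotational force of order $I^2$, which pays for much higher stages. That a cyclic sweep need not act like a gradient step is familiar from cyclic projections \cite{bcc}.

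Section \ref{sec:pre} formulates the problem and proves the estimates shared by both methods. Section \ref{sec:model} analyzes two model problems with unit step size. Sections \ref{sec:par} and \ref{sec:inc} derive the results for the parallel and the incremental method. Section \ref{sec:con} discusses limitations and open questions.

\section{Mathematical Preliminaries}\label{sec:pre}

\subsection{Sharp minima and obtuse vectors}

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_1$ for the $\ell^1$ norm, $\mathrm{d}(x,X)$ for the distance from $x$ to $X$, and $t_+:=\max\{t,0\}$. The minimum value of $f$ is $f^\star$, and its set of minimizers is $X^\star$.

Two classical facts are used. First, if $f$ is a maximum of finitely many affine functions and is bounded below, then $X^\star\ne\emptyset$, and Hoffman's bound \cite{hoffman} gives $\sigma>0$ with
\begin{equation}\label{sharp}
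f(x)-f^\star\ge\sigma\,\mathrm{d}(x,X^\star)\qquad(x\in\R^d).
\end{equation}
Second, a Euclidean space of dimension $D$ contains at most $D+1$ vectors whose pairwise inner products are all negative.

\subsection{Main problem}

\begin{prob}\label{prob}
For $i=1,\dots,I$, let $f^{(i)}(x):=|\ip{a^{(i)}}{x}+b^{(i)}|$, where $a^{(i)}\in\R^d$, $\|a^{(i)}\|\le1$, and $b^{(i)}\in\R$. Minimize $f:=\sum_if^{(i)}$ over $\R^d$.
\end{prob}

With identity mappings, Algorithms 3.1 and 4.1 of \cite{iiduka} take the following form.

\begin{algo}[Parallel]\label{alg:par}
Choose $g_n^{(i)}\in\partial f^{(i)}(x_n)$ and set $x_{n+1}:=x_n-(\lambda_n/I)\sum_ig_n^{(i)}$.
\end{algo}

\begin{algo}[Incremental]\label{alg:inc}
Set $x_n^{(0)}:=x_n$. For $i=1,\dots,I$, choose $g_n^{(i)}\in\partial f^{(i)}(x_n^{(i-1)})$ and set $x_n^{(i)}:=x_n^{(i-1)}-\lambda_ng_n^{(i)}$. Set $x_{n+1}:=x_n^{(I)}$.
\end{algo}

\begin{assum}\label{as:step}
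$0<\lambda_n\le1$, $\sum_n\lambda_n=\infty$, and $\lambda_{n+1}/\lambda_n\to1$.
\end{assum}

This covers $\lambda_n=\lambda/(n+1)^a$ with $\lambda\in(0,1]$ and $a\in[0,1]$, and hence every step size tested in \cite{iiduka}. The \emph{sign rule} selects the subgradient $\mathrm{sgn}(\ip{a^{(i)}}{x}+b^{(i)})\,a^{(i)}$, with $\mathrm{sgn}(0):=1$.

\begin{rem}\label{rem:ae}
{\em
Fix an instance and the step sizes. Until some user is evaluated at a point of nondifferentiability, all computed points lie in $x_0+Z$, where the countable set $Z$ does not depend on $x_0$. Such an evaluation can therefore occur only if $x_0$ lies in a countable union of hyperplanes. For almost every $x_0$, all choices of subgradients generate the same sequence as the sign rule.
}
\end{rem}

\subsection{Estimates common to both methods}

Put $h_n:=\lambda_n/I$ for Algorithm \ref{alg:par} and $h_n:=\lambda_n$ for Algorithm \ref{alg:inc}. If the $f^{(i)}$ are convex and $1$-Lipschitz, then $\|x_{n+1}-x_n\|\le Ih_n$, and for all $u\in\R^d$,
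\begin{equation}\label{basic}
\|x_{n+1}-u\|^2\le\|x_n-u\|^2-2h_n(f(x_n)-f(u))+I^2h_n^2 .
\end{equation}
For Algorithm \ref{alg:par} this is the usual one-step inequality. For Algorithm \ref{alg:inc}, add the $I$ one-step inequalities and use $f^{(i)}(x_n^{(i-1)})\ge f^{(i)}(x_n)-(i-1)\lambda_n$, as in \cite{nedic}.

\begin{lem}\label{lem:loc}
Suppose that the $f^{(i)}$ are convex and $1$-Lipschitz and that \eqref{sharp} and Assumption \ref{as:step} hold. Then $\mathrm{d}(x_n,X^\star)\le Th_n$ for all large $n$, where $T:=I^2/\sigma+I+1$.
\end{lem}

\begin{proof}
Let $t_n:=\mathrm{d}(x_n,X^\star)/h_n$. If $t_n\ge I^2/\sigma$, then \eqref{sharp} and \eqref{basic} give
\[
\mathrm{d}(x_{n+1},X^\star)\le\mathrm{d}(x_n,X^\star)-\sigma h_n/2 .
\]
Since $\sum_nh_n=\infty$, we have $t_n<I^2/\sigma$ infinitely often. If $t_n\le T$, the displayed inequality and $\|x_{n+1}-x_n\|\le Ih_n$ yield $t_{n+1}\le\max\{T-1,T-\sigma/2\}\,h_n/h_{n+1}$. This is at most $T$ for large $n$.
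\end{proof}

\begin{lem}\label{lem:up}
For Problem \ref{prob} under Assumption \ref{as:step}, both algorithms satisfy, with $D:=\min\{I,d\}$,
\[
\liminf_{n\to\infty}\frac{f(x_n)-f^\star}{h_n}\le\frac{I^2}{2},\qquad
\limsup_{n\to\infty}\frac{f(x_n)-f^\star}{h_n}\le(2D+3)I^2 .
\]
\end{lem}

\begin{proof}
Fix $N$. As $n\to\infty$, we have $h_t/h_n\to1$ uniformly for $t\in[n-N,n]$. Sum \eqref{basic} over this window, with $u$ the projection of $x_{n-N}$ onto $X^\star$. Lemma \ref{lem:loc} then gives $n'\in[n-N,n)$ with
\[
f(x_{n'})-f^\star\le(1+o(1))\Big(\frac{I^2}{2}+\frac{T^2}{2N}\Big)h_n .
\]
Since $N$ is arbitrary, the first assertion follows.

Now take $N\ge2T^2/I^2$ and $\Delta:=I^2\max_{n-N\le t\le n}h_t$. For large $n$ we have $f(x_{n'})-f^\star\le\Delta$, and consecutive values of $f$ in the window differ by at most $\Delta$. We follow \cite[Section 4]{beretta}. Suppose that $f(x_n)>f(x_{n'})+2(D+1)\Delta$. For $k=0,\dots,D+1$, let $n_k$ be the last index in $[n',n]$ with $f(x_{n_k})\le f(x_{n'})+2k\Delta$, and put $u_k:=x_{n_k}$. Then $n_k<n$, $f(u_k)-f(u_j)>\Delta$ for $j<k$, and $f(x_t)\ge f(u_k)$ for $t\in[n_k,n]$.

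For $j<k$ and $u:=(u_j+u_k)/2$, it follows that $f(x_t)-f(u)>\Delta/2$ on $[n_k,n]$. By \eqref{basic}, $\|x_n-u\|<\|u_k-u\|$, which means $\ip{x_n-u_j}{x_n-u_k}<0$. These $D+2$ vectors lie in the span of the $a^{(i)}$, a contradiction. Hence $f(x_n)-f^\star\le(2D+3)\Delta$.
\end{proof}

\section{Model Problems with Unit Step Size}\label{sec:model}

\subsection{Construction}

A \emph{term} is a function of the form $\ip cw$, $|\ip cw|$, or $\ip cw_+$. Its \emph{extreme subgradients} at $w$ are, respectively, $c$, $sc$, and $(1+s)c/2$, where $s\in\{-1,1\}$ and $s\ip cw\ge0$. A term of the third kind is a \emph{hinge}, and it \emph{fires} when $s=1$ is used.

Fix integers $m\ge5$ and $K\ge2$. The two models have the following constants.
\[
\begin{array}{l|cccc}
&\alpha&U&\kappa&L\\ \hline
\text{parallel}&1&3/8&0&K/10\\
\text{incremental}&2&21m&m^3\sin(2\pi/m)/(800U)&m^2K/500
\end{array}
\]
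In the incremental model, $U\kappa\ge m^2/200$.

The variable is $w=(z,v,\xi)\in\R\times\R\times\R^K$, with $v$ omitted in the parallel model. For parameters $\rho,\delta>0$ chosen below, put
\[
\eta:=\delta^4,\qquad\varepsilon:=\delta^6,\qquad\eta_j:=\eta\rho^{K-j},\qquad y_j:=\sqrt{\eta_j/U}\,\xi_j\quad(1\le j\le K),
\]
and $y_{K+1}:=0$. Let $J$ be the counterclockwise rotation of $\R^2$ by $\pi/2$. Put $P_0:=0$ and $P_j:=J^{j-1}(1,0)$ for $j\ge1$, and define
\[
p(y):=\sum_{j=1}^K(-1)^{j+1}y_j,\qquad P(y):=\sum_{j=1}^Ky_j(P_j-P_{j-1}),\qquad S_k(y):=\sum_{j>k}|y_j| .
\]
There are three groups of terms.
\begin{itemize}
\item The \emph{switch} consists of the hinges
\[
\mathsf A:=\alpha(z-p)_+,\qquad\mathsf B:=(z-p/2)_+,\qquad\mathsf C:=2(-z-3p/4)_+ .
\]
\item The \emph{ladder} is $U\varphi(y)-\varepsilon z$, where
\[
\varphi(y):=2p+|y_1|+(1+\kappa)\sum_{j=2}^K|y_j|+\frac43\sum_{j=1}^K(y_{j+1}-2y_j)_++\Lambda(-p)_+ .
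\]
It has one linear term, $K$ absolute values, and $K+1$ hinges. The last hinge is the \emph{wall}.
\item The \emph{tracker} consists of $|v-\ip{\omega_i}{P(y)}|$ for $i=1,\dots,m$, followed by $m+1$ copies of $|v|$. Here $\omega_i:=\frac m{20}(\cos\frac{2\pi i}m-1,\sin\frac{2\pi i}m)$, so that $\omega_0=\omega_m=0$.
\end{itemize}

The parallel model consists of the switch and the ladder. An iteration subtracts from $w$ one extreme subgradient of each term, all taken at the same point. The incremental model consists of $24m$ copies of the block $(\mathsf C,\mathsf A,\mathsf B)$, then the tracker, then the ladder. An iteration processes the terms in this order, each time subtracting an extreme subgradient at the current point. A \emph{run} is any infinite sequence $(w_n)$ generated in this way, and $F$ is the sum of all terms of the model.

The remaining constants are chosen in the following order. Choose $\Gamma_0\ge1$ so that, for each $j$, the absolute values of the coefficients of $y_j$ in all terms except the wall add up to at most $U\Gamma_0$. Put
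\[
\Lambda:=\Gamma_0+1,\qquad\Gamma:=\Gamma_0+\Lambda,\qquad\rho:=\frac1{3400K\Gamma(\kappa+1)} .
\]
Finally, $\delta$ is taken small. \emph{In this section, the constants in $O(\cdot)$ depend only on $m$ and $K$.}

\begin{prop}\label{prop:model}
If $\delta$ is small enough, every run of either model has an index $n$ with $F(w_n)\ge L$.
\end{prop}

The rest of the section proves this proposition. For real $a,b$, the bound $(b-2a)_+\ge b-2a$ gives
\[
2(a-b)+|a|+|b|+\tfrac43(b-2a)_+\ge\tfrac13(|a|+|b|).
\]
Applying this to the pairs $(y_{k+1},y_{k+2}),(y_{k+3},y_{k+4}),\dots$ yields, for $0\le k\le K$,
\begin{equation}\label{pair}
\psi_k(y):=2\sum_{j=k+1}^K(-1)^{j-k+1}y_j+S_k(y)+\frac43\sum_{j=k+1}^K(y_{j+1}-2y_j)_+\ \ge\ \frac{S_k(y)}3 .
\end{equation}
In particular, $\varphi\ge S_0/3+\kappa S_1$. The sum of the switch terms is at least $(|z|-|p|)_+\ge(|z|-S_0)/16$. Thus, for small $\delta$,
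\begin{equation}\label{coer}
F(w)\ge\frac{|z|+|v|+S_0(y)}{32},\qquad F(w)\ge U\Big(\frac{S_0(y)}3+\kappa S_1(y)\Big)-\varepsilon|z| .
\end{equation}

\emph{From now on, suppose that some run has $F(w_n)<L$ for all $n$.} Write $z_n,v_n,y(n)$ for its coordinates and $p_n:=p(y(n))$. By \eqref{coer}, all of these are $O(1)$. The ladder coordinates evolve by
\[
y_j(n+1)=y_j(n)-\eta_jG_j(n),
\]
where $|G_j(n)|\le\Gamma$ and
\begin{equation}\label{G}
G_j(n)=H_j(n)-4(-1)^{j+1}\chi_n+\ip{q_n}{P_j-P_{j-1}} .
\end{equation}
Here $H(n)$ is the sum of the subgradients used for the terms of $\varphi$. The derivatives with respect to $p$ used for the switch terms add up to $-4U\chi_n$, so $0\le\chi_n=O(1)$. The derivatives with respect to $P$ used for the tracker terms add up to $Uq_n$. In the parallel model, $q_n=0$.

Within one iteration, $y_j$ moves by at most $\Gamma\eta_j$, and $p$ by at most $\zeta:=2\Gamma\eta$. By positive homogeneity, if $g$ is the subgradient used in iteration $n$ for a term $\tau$ of $\varphi$, then
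\begin{equation}\label{euler}
\ip g{y(n)}=\tau(y(n))+O(\eta),\qquad\ip g{\hat y}\le\tau(\hat y)\quad(\hat y\in\R^K).
\end{equation}

If $p_n<-\zeta$, the wall fires and dominates all other terms, so $p_{n+1}\ge p_n+\eta$. Hence $p_n\ge-2\zeta$ eventually. The last $m+1$ tracker terms ensure $|v_{n+1}|\le\max\{1,|v_n|-1\}$. Moreover, $z_{n+1}-z_n\in\varepsilon+\mathbb Z$. After discarding an initial part of the run, we may therefore assume that
\begin{equation}\label{normal}
p\ge-3\zeta\text{ at all computed points},\qquad|v_n|\le1,\qquad z_n\in\theta_n+\mathbb Z,
\end{equation}
where $\theta_n:=\theta_0+n\varepsilon$ and $\theta_0\in[-\delta,-\delta+\varepsilon)$.

\subsection{The rotational force}

\begin{lem}\label{lem:rot}
Let $P:=P(y(n))$. The following hold.
\begin{enumerate}
\item[{\em(i)}] If $\|P\|\le3$, then $\|q_n+\kappa JP\|\le1/21$.
\item[{\em(ii)}] If $\|\hat P\|\le2$, then $\ip{q_n+\kappa J\hat P}{P-\hat P}\ge-\|P-\hat P\|/21$.
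\end{enumerate}
\end{lem}

\begin{proof}
Only the incremental model needs a proof. Let $s_1,\dots,s_m$ be the signs used for the first $m$ tracker terms. Put $v^{(0)}:=v_n$ and $v^{(i)}:=v^{(i-1)}-s_i$. Then $Uq_n=-\sum_is_i\omega_i$. With $\ell_i:=\ip{\omega_i}P$, the sign $s_i$ is that of $v^{(i-1)}-\ell_i$ unless this number is $O(\eta)$.

Let $R$ be the rotation by $2\pi/m$. The $m$ equally spaced unit vectors $u_i$ satisfy $\sum_iu_iu_i^\top=(m/2)\mathrm{Id}$, so
\[
M:=\sum_{i=1}^m\omega_i(\omega_i-\omega_{i-1})^\top=\frac{m^3}{800}(\mathrm{Id}-R)=-U\kappa J+\mu\,\mathrm{Id},\qquad0\le\mu\le\frac m{40}.
\]
Also, $\|\omega_i-\omega_{i-1}\|\le\pi/10$.

(i) We have $|\ell_i-\ell_{i-1}|<1$. Induction shows that $E_i:=v^{(i)}-\ell_i$ satisfies $|E_i|\le2$. Indeed, $|v^{(i-1)}-\ell_i|\le3$, and the unit step is directed toward $\ell_i$ whenever this distance exceeds $1$. Summation by parts gives
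\[
Uq_n=\sum_i(v^{(i)}-v^{(i-1)})\omega_i=MP-\sum_iE_{i-1}(\omega_i-\omega_{i-1}).
\]
Therefore $U\|q_n+\kappa JP\|\le3m/40+\pi m/5\le m$.

(ii) If $\|P\|\le3$, use (i) and the skew-symmetry of $J$. Otherwise $\|P-\hat P\|\ge1$. Put $\hat\ell_i:=\ip{\omega_i}{\hat P}$, $d_i:=\hat\ell_i-\hat\ell_{i-1}\in[-1,1]$, and $\hat E_i:=v^{(i)}-\hat\ell_i$. Then
\[
(s_i+d_i)(v^{(i-1)}-\ell_i)\ge-O(\eta),\qquad
(s_i+d_i)(\hat\ell_i-v^{(i-1)})=\tfrac12(\hat E_i^2-\hat E_{i-1}^2+d_i^2-1).
\]
Adding these relations and using $|\hat E_0|\le1$, we obtain
\[
\ip{Uq_n-M\hat P}{P-\hat P}=\sum_i(s_i+d_i)(\hat\ell_i-\ell_i)\ge-\frac{m+1}2-O(\eta)\ge-0.7m\|P-\hat P\| .
\]
Since $\mu\|\hat P\|\le m/20$, assertion (ii) follows.
\end{proof}

\subsection{Descent estimates}

A \emph{stretch} is a set of consecutive iterations. The argument $n$ is omitted where no confusion can arise.

\begin{lem}\label{lem:tail}
Let $0\le k\le K$ and $\gamma\ge\eta$, and suppose that $\sum_{j>k}G_jy_j\ge S_k/4-\gamma$ on a stretch. There is $C=O(1)$ such that $S_k>C\gamma$ holds for at most $O(1/\eta)$ consecutive iterations of the stretch. Moreover, $S_k(y(n+1))=O(S_k(y(n'))+\gamma)$ for all $n'\le n$ in the stretch.
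\end{lem}

\begin{proof}
The quantity $W:=(\sum_{j>k}\rho^{j-K}y_j^2)^{1/2}$ is equivalent to $S_k$ up to factors $O(1)$, and
\[
W(n+1)^2=W(n)^2-2\eta\sum_{j>k}G_jy_j+O(\eta^2).
\]
If $C$ is large enough and $S_k>C\gamma$, the right side is at most $W(n)^2-\eta S_k/4$. Then $W$ decreases by at least a fixed multiple of $\eta$. Otherwise $W(n+1)=O(\gamma)$. Both assertions follow because $W=O(1)$.
\end{proof}

\begin{lem}\label{lem:desc}
The following hold.
\begin{enumerate}
\item[{\em(i)}] A stretch with $\chi_n=0$ and $p_n\ge\delta^3$ has length $O(1/\eta)$.
\item[{\em(ii)}] On a stretch with $\chi_np_n\le O(\delta)$, the estimate $S_0=O(\delta)$ holds after at most $O(1/\eta)$ iterations, and it persists once it holds.
\item[{\em(iii)}] A stretch with $\chi_n=1$ and $p_n\le1+3\delta$ has length $O(1/\eta)$.
\end{enumerate}
\end{lem}

\begin{proof}
Note that $\|P(y)\|/21\le\|y\|_1/12$. Relations \eqref{pair}, \eqref{G}, \eqref{euler}, and Lemma \ref{lem:rot}(ii) with $\hat P=0$ give
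\[
\ip Gy\ge S_0/4-4\chi_np_n-O(\eta).
\]
Lemma \ref{lem:tail} with $\gamma=O(\eta)$ proves (i), since $S_0\ge p_n$ and $\eta=\delta^4$. With $\gamma=O(\delta)$ it proves (ii).

For (iii), let $t:=1+1/(12(\kappa+1))$ and $\hat y:=(t,0,\dots,0)$. Then $\varphi(\hat y)=3t$, and
\[
\varphi(y)-3p\ge|y_1|-y_1+\tfrac12\psi_1+\tfrac12S_1+\kappa S_1\ge(\tfrac23+\kappa)S_1 .
\]
By \eqref{euler}, the first two summands of \eqref{G} contribute at least $t-p+(\frac23+\kappa)S_1-O(\eta)$ to $\ip G{y-\hat y}$. For the third summand, apply Lemma \ref{lem:rot}(ii) with $\hat P=tP_1$. We have
\[
|\ip{J\hat P}{P-\hat P}|\le tS_1,\qquad\|y-\hat y\|_1\le t-p+2S_1 .
\]
For small $\delta$, it follows that
\[
\ip G{y-\hat y}\ge\tfrac{11}{12}(t-p)+\big(\tfrac23-\tfrac1{12}-\tfrac16\big)S_1-O(\eta)\ge\frac{t-1}2 .
\]
Thus $\sum_j\rho^{j-K}(y_j-\hat y_j)^2$, which is $O(1)$, decreases by at least $(t-1)\eta-O(\eta^2)$ in each iteration.
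\end{proof}

\subsection{Behavior of the switch}

Only iterations with $|\theta_n|\le\delta$ will be used. Write $z=\nu+\theta$ with $\theta=\theta_n$, and call the integer $\nu$ the \emph{level}. A \emph{tick} is one iteration of the parallel model, or one block $(\mathsf C,\mathsf A,\mathsf B)$ of the incremental model. It is \emph{idle} if none of the three hinges fires. The hinges act as follows. At equality, a hinge may or may not fire.
\[
\begin{array}{c|ccc}
&\text{fires when}&\text{change of level}&\text{contribution to }4U\chi_n\\ \hline
\mathsf A&p<z&-\alpha&\alpha\\
\mathsf B&p<2z&-1&1/2\\
\mathsf C&p<-4z/3&+2&3/2
\end{array}
\]
By \eqref{normal}, $\mathsf A$ and $\mathsf B$ never fire at a negative level, nor at level $0$ if $\theta\le-\delta^3$. Likewise, $\mathsf C$ never fires at a positive level, nor at level $0$ if $\theta\ge\delta^3$.

Call a tick \emph{full} if its total contribution is $3/2$ in the parallel model or $7/2$ in the incremental model. An iteration consisting of full ticks has $\chi_n=1$.

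The switch is \emph{turned on} when a tick ends at level $-1$ with $p\le1+2\delta$. The level then alternates between $-1$ and $1$. In the parallel model, $\mathsf C$ alternates with the pair $\mathsf A,\mathsf B$. In the incremental model, $\mathsf C$ and $\mathsf A$ fire in each tick. This gives the following property.

\begin{quote}
(On) Once the switch is on, all ticks are full until $\mathsf A$ fails to fire at level $1$. Up to that moment $p\le1+3\delta$, and at that moment $p=1+O(\delta)$. Then $\mathsf B$ brings the level to $0$, and we say that the switch is \emph{off}.
\end{quote}

If $\theta\ge\delta^3$, the thresholds $\theta$ and $2\theta$ of $\mathsf A$ and $\mathsf B$ at level $0$ are much farther apart than the steps $O(\eta)$ of $p$. This gives a second property.

\begin{quote}
(Off) Suppose that $\theta\ge\delta^3$ and the switch has gone off. Then all ticks are idle until $p$ has fallen to $2\theta+O(\eta)$. At that moment $\mathsf B$ alone fires and turns the switch on.
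\end{quote}

The next lemma shows that every run under consideration reaches the same starting configuration, up to small errors.

\begin{lem}\label{lem:start}
There is an iteration $n$ at whose beginning the switch is on, $S_0=O(\delta)$, and $\delta^3\le\theta_n\le O(\delta^2)$.
\end{lem}

\begin{proof}
Let $n_1$ be the last index with $\theta_n\le-\delta^3$ and $n_2$ the first with $\theta_n\ge\delta^3$. Then $n_1\ge\delta^{-5}/2$ and $n_2-n_1=O(\delta^{-3})$.

\emph{Step 1: level $0$ is reached within $O(1/\eta)$ iterations.} Consider $n\le n_1$. An idle tick at a nonzero level requires $p\ge1$. By Lemma \ref{lem:desc}(i), idleness at such a level lasts $O(1/\eta)$ iterations. A tick that starts with $|\nu|\ge2$ and is not idle reduces $|\nu|$, and initially $\nu=O(1)$. So within $O(1/\eta)$ iterations, either level $0$ is reached or a hinge fires at level $\pm1$.

If $\mathsf C$ fires at level $-1$, the level becomes $1$ with $p<3/2$, so $\mathsf A$ or $\mathsf B$ fires next. If $\mathsf B$ alone fires at level $1$, the level becomes $0$. If $\mathsf A$ fires at level $1$, the switch is turned on. By (On) and Lemma \ref{lem:desc}(iii), it then reaches level $0$ within $O(1/\eta)$ further iterations.

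\emph{Step 2: $S_0=O(\delta)$ at $n_2$.} After Step 1 and up to $n_1$, only $\mathsf C$ can fire at level $0$, and only if $p\le4\delta/3$. The level then becomes $2$ and returns to $0$ in the same tick or the next. Hence $\chi_np_n\le O(\delta)$. Since $n_1$ is much larger than $1/\eta=\delta^{-4}$, Lemma \ref{lem:desc}(ii) gives $S_0=O(\delta)$ at $n_1$. Between $n_1$ and $n_2$, the vector $y$ moves by $O(\eta\delta^{-3})=O(\delta)$.

\emph{Step 3: the switch is turned on.} While $p=O(\delta)$, the hinges $\mathsf A$ and $\mathsf B$ fire at positive levels and $\mathsf C$ fires at negative levels. So within $O(1)$ ticks after $n_2$, either the switch is on or $\mathsf A$ is evaluated at level $0$. Each such evaluation has one of three outcomes:
\begin{enumerate}
\item[(a)] $\mathsf A$ fires. Then $p\le\theta$, the level drops to $-2$, and $\mathsf C$ returns it to $0$.
\item[(b)] Neither $\mathsf A$ nor $\mathsf B$ fires. Then $p\ge2\theta$, and the level stays $0$.
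\item[(c)] Only $\mathsf B$ fires, and the switch is turned on.
\end{enumerate}
Between consecutive evaluations, $p$ and $\theta$ change by $O(\eta)$, whereas $\theta\ge\delta^3$. Thus (a) and (b) cannot follow one another.

Apart from $O(1)$ iterations at its ends, the waiting period is therefore either a stretch with $\chi_n=1$ and $p_n\le2\delta$, or a stretch with $\chi_n=0$ and $p_n\ge\delta^3$. By Lemma \ref{lem:desc}, it has length $O(1/\eta)$ and preserves $S_0=O(\delta)$. Meanwhile $\theta$ grows by $O(\varepsilon/\eta)=O(\delta^2)$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:model}}

Start at the iteration given by Lemma \ref{lem:start}. Divide the following iterations into \emph{phases}, each ending with the iteration in which the switch changes state. The switch is on in odd phases and off in even phases. We shall use $O(1/\eta)$ iterations in total, so $\delta^3\le\theta\le\delta$ throughout.

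By (On), (Off), and \eqref{normal}, $p$ stays in $[-O(\delta),1+O(\delta)]$. Up to errors $O(\delta)$, a completed odd phase takes $p$ from $0$ to $1$, and a completed even phase takes it from $1$ to $0$. The wall does not fire in even phases. In every iteration of phase $k$ except the last,
\begin{equation}\label{coef}
2-4\chi_n=2(-1)^k .
\end{equation}

We prove the following statement by induction on $k=1,\dots,K$.
\begin{quote}
($\ast$) Phase $k$ has at most $4/\eta_k$ iterations. At its end, $|y_k-1|\le9\Gamma\rho$ and $S_k=O(\delta)$.
\end{quote}
Assume ($\ast$) for the earlier phases. At the start of phase $k$ we then have $S_{k-1}=O(\delta)$; for $k=1$ this is Lemma \ref{lem:start}. Consider at most the first $4/\eta_k$ iterations of the phase.

\emph{The coordinates $j<k$.} Since $\Gamma\eta_j\sum_{l>j}4/\eta_l\le8\Gamma\rho$, we have
\begin{equation}\label{head}
|y_j-1|\le17\Gamma\rho\qquad(j<k).
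\end{equation}
During phase $k$, these coordinates together move by at most $(4\Gamma/\eta_k)\sum_{j<k}\eta_j\le8\Gamma\rho$.

We now argue for as long as the provisional bounds
\begin{equation}\label{prov}
S_k\le\Gamma\rho,\qquad y_k\ge-\Gamma\rho
\end{equation}
hold, as they do at the start of the phase. Since $p$ has advanced by at most $1+O(\delta)$, they imply $y_k\le1+10\Gamma\rho$. Thus $y$ is within $\ell^1$-distance $17K\Gamma\rho$ of a vector $(1,\dots,1,t,0,\dots,0)$, with $t\in[0,1]$ in position $k$. Consequently, some $\bar P$ on the segment $[P_{k-1},P_k]$ satisfies
\[
\|P(y)-\bar P\|_1\le34K\Gamma\rho=\frac1{100(\kappa+1)} .
\]
As $\sqrt2/21+1/100<1/12$, Lemma \ref{lem:rot}(i) gives
\begin{equation}\label{force}
\big|\ip{q_n}{P_j-P_{j-1}}+\kappa\ip{J\bar P}{P_j-P_{j-1}}\big|\le\frac1{12}\qquad(1\le j\le K).
\end{equation}
The number $\ip{J\bar P}{P_j-P_{j-1}}$ has absolute value at most $\|\bar P\|_1\le1$. For $j=k$ it equals $0$ if $k=1$ and $1$ if $k\ge2$.

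\emph{The coordinate $k$.} By \eqref{coef}, the linear term and the switch contribute $-2$ to $G_k$. By \eqref{force}, the term containing $|y_k|$ and the tracker together contribute at most $1+1/12$. For $k\ge2$, the hinge $(y_k-2y_{k-1})_+$ does not fire, by \eqref{head}. The hinge $(y_{k+1}-2y_k)_+$ contributes at most $0$. So does the wall, which can fire only for odd $k$. Hence
\begin{equation}\label{rise}
G_k\le-1/2 .
\end{equation}
Thus $y_k$ increases and stays above its initial value, which is $O(\delta)$. For odd $k$ the same holds for $\pi_k:=\sum_{j\le k}(-1)^{j+1}y_j$, whose increments are at least $\eta_k(1/2-2\Gamma\rho)>0$.

\emph{The coordinates $j>k$.} We estimate $\sum_{j>k}G_jy_j$. By \eqref{euler} and \eqref{coef}, the linear term, the switch, and the ladder terms involving only these coordinates contribute $\psi_k+\kappa S_k+O(\eta)$. By \eqref{force}, the tracker contributes at least $-(\kappa+1/12)S_k$. Two hinges remain.
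\begin{itemize}
\item If $(y_{k+1}-2y_k)_+$ fires, it contributes $\frac43y_{k+1}\ge\frac83y_k-O(\eta)\ge-O(\delta)$.
\item If the wall fires, then $k$ is odd and $p_n\le\zeta$. It contributes $\Lambda(\pi_k-p_n)\ge-O(\delta)$.
\end{itemize}
These two constants are determined by the estimates at the start of the phase. By \eqref{pair},
\[
\sum_{j>k}G_jy_j\ge S_k/4-O(\delta),
\]
and Lemma \ref{lem:tail} gives $S_k=O(\delta)$. For small $\delta$, the provisional bounds \eqref{prov} can therefore never fail.

\emph{End of the phase.} Inequality \eqref{rise} and $y_k\le1+10\Gamma\rho$ force the phase to end within $4/\eta_k$ iterations. Its last iteration changes $y$ by only $O(\eta)$. Over the phase, $(-1)^{k+1}p$ has grown by $1+O(\delta)$. The coordinates $j<k$ account for at most $8\Gamma\rho$ of this change in absolute value, and those with $j>k$ for $O(\delta)$. Thus $|y_k-1|\le9\Gamma\rho$, which proves ($\ast$).

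At the end of phase $K$, every $y_j$ is at least $0.99$. The second inequality in \eqref{coer} gives
\[
F\ge\frac{0.99K}8-O(\varepsilon)\ \ \text{(parallel)},\qquad
F\ge\frac{0.99(K-1)m^2}{200}-O(\varepsilon)\ \ \text{(incremental)}.
\]
For small $\delta$, both bounds exceed $L$. This contradicts the assumption on the run. \qed

\section{Parallel Subgradient Method}\label{sec:par}

\begin{thm}\label{thm:par}
Consider Algorithm \ref{alg:par} for Problem \ref{prob}, and let $D:=\min\{I,d\}$.
\begin{enumerate}
\item[{\em(i)}] Under Assumption \ref{as:step}, for every instance, initial point, and choice of subgradients,
\[
\liminf_{n\to\infty}\frac{f(x_n)-f^\star}{\lambda_n}\le\frac I2,\qquad
\limsup_{n\to\infty}\frac{f(x_n)-f^\star}{\lambda_n}\le(2D+3)I .
\]
\item[{\em(ii)}] Let $I\ge750$ and $d\ge4$. There is an instance such that, for all step sizes satisfying Assumption \ref{as:step} and every initial point, the sign rule gives
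\[
\limsup_{n\to\infty}\frac{f(x_n)-f^\star}{\lambda_n}\ge10^{-9}ID .
\]
For each such step-size sequence and almost every initial point, this holds for every choice of subgradients.
\end{enumerate}
\end{thm}

\begin{proof}
Part (i) is Lemma \ref{lem:up}. For (ii), put
\begin{equation}\label{mK}
m:=\lfloor I/150\rfloor\ge I/180,\qquad K:=\min\{m,d-2\}\ge D/180 .
\end{equation}
Place the parallel model in the first coordinates of $\R^d$. The other coordinates never move and do not affect $f$, so we ignore them.

\emph{The instance.} Split each hinge as $\ip cx_+=|\ip{c/2}x|+\ip{c/2}x$. The switch now has $6$ pieces and the ladder has $3K+3$. Multiply each switch piece by $1/2$ and give it to $m$ users. Multiply each ladder piece by $\beta:=m/2$ and give it to one user. This takes $6m+3K+3<I$ users, and the others receive the zero function. The pieces add up to $\beta F$.

All $\xi$-coefficients are $O(\sqrt\eta)$, and the $z$-coefficient of the ladder is $O(\varepsilon)$. Hence all coefficient vectors have norm at most $1$ for small $\delta$. Fix such a $\delta$ for which Proposition \ref{prop:model} holds.

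By \eqref{coer}, $\beta F(x)\ge\sigma\|x\|$ for some $\sigma>0$. Replace each linear piece $\ip ax$ by $|\ip ax+b|$, where $b:=I^2/\sigma+2I+2$. The result is an instance of Problem \ref{prob} with
\begin{equation}\label{minor}
f(x)-f(0)\ge\beta F(x)\ge\sigma\|x\| .
\end{equation}

\emph{Passage to unit step size.} By Lemma \ref{lem:loc}, $w_n:=x_n/(\beta h_n)$ is bounded, and all computed points eventually have norm less than $b$. From then on, the replaced pieces act as linear functions. Users with identical functions choose identical signs. By homogeneity, $(h_{n+1}/h_n)w_{n+1}$ is therefore obtained from $w_n$ by one iteration of the model.

A diagonal argument gives $n_l\to\infty$ with two properties for every $t\ge0$. The points $w_{n_l+t}$ converge to some $\bar w_t$, and the signs used in iteration $n_l+t$ are eventually independent of $l$. The conditions $s\ip cw\ge0$ are closed and $h_{n+1}/h_n\to1$, so $(\bar w_t)$ is a run of the model. Proposition \ref{prop:model} gives $F(\bar w_t)\ge L$ for some $t$. By \eqref{minor},
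\begin{equation}\label{transfer}
\limsup_{n\to\infty}\frac{f(x_n)-f^\star}{h_n}\ge\beta^2\limsup_{n\to\infty}F(w_n)\ge\beta^2L .
\end{equation}
Here $h_n=\lambda_n/I$ and $\beta^2L=m^2K/40\ge10^{-9}I^2D$. The last assertion follows from Remark \ref{rem:ae}.
\end{proof}

The strict convexity assumed in \cite{iiduka} does not remove the effect.

\begin{cor}\label{cor:par}
For every $I\ge750$ there are $I$ convex $1$-Lipschitz functions on a Euclidean space, one of them smooth and strictly convex and the others as in Problem \ref{prob}, with the following property. If Assumption \ref{as:step} holds and $\lambda_n\to0$, then from every initial point Algorithm \ref{alg:par} with the sign rule converges to the unique minimizer, and
\[
\limsup_{n\to\infty}\frac{f(x_n)-f^\star}{\lambda_n}\ge10^{-9}I^2 .
\]
\end{cor}

\begin{proof}
Take $K=m$ and work in the space of the model. Give one of the unused users the function $\sqrt{1+\|x\|^2}$. Inequality \eqref{minor} and Lemma \ref{lem:loc} still apply, so all computed points are $O(\lambda_n)$. The gradient of the new function at these points tends to $0$. It therefore vanishes in the passage to $(\bar w_t)$, and \eqref{transfer} remains valid.
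\end{proof}

These instances satisfy the hypotheses of \cite[Corollary 3.1]{iiduka}, with all subgradient bounds equal to $1$. For large $I$, the first inequality in \eqref{claimed} fails infinitely often, by a factor of order $I$.

\section{Incremental Subgradient Method}\label{sec:inc}

\begin{thm}\label{thm:inc}
Consider Algorithm \ref{alg:inc} for Problem \ref{prob}, and let $D:=\min\{I,d\}$.
\begin{enumerate}
\item[{\em(i)}] Under Assumption \ref{as:step}, for every instance, initial point, and choice of subgradients,
\[
\liminf_{n\to\infty}\frac{f(x_n)-f^\star}{\lambda_n}\le\frac{I^2}2,\qquad
\limsup_{n\to\infty}\frac{f(x_n)-f^\star}{\lambda_n}\le(2D+3)I^2 .
\]
\item[{\em(ii)}] Let $I\ge750$ and $d\ge4$. There is an instance, with a fixed order of the users, such that for all step sizes satisfying Assumption \ref{as:step} and every initial point, the sign rule gives
\[
\limsup_{n\to\infty}\frac{f(x_n)-f^\star}{\lambda_n}\ge10^{-11}I^2D .
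\]
For each such step-size sequence and almost every initial point, this holds for every choice of subgradients.
\end{enumerate}
\end{thm}

\begin{proof}
Part (i) is Lemma \ref{lem:up}. For (ii), use the incremental model with $m$ and $K$ from \eqref{mK}. Split each hinge into $|\ip{c/2}x|$, immediately followed by $\ip{c/2}x$. The second step does not depend on the current point, so the two steps together are exactly one step for the hinge.

Multiply every piece by $\beta:=1/2$ and give the pieces to consecutive users, in the order of the model. For small $\delta$, all coefficient vectors have norm at most $1$. The number of users needed is
\[
6\cdot24m+(2m+1)+(3K+3)\le149m+4<I,
\]
and the others receive the zero function. Replace the linear pieces as in the proof of Theorem \ref{thm:par}, so that \eqref{minor} holds.

By Lemma \ref{lem:loc}, $\|x_n^{(i)}\|\le(T+I)\lambda_n<b$ for all $i$ and all large $n$. With $w_n:=x_n/(\beta\lambda_n)$, the point $(\lambda_{n+1}/\lambda_n)w_{n+1}$ is thus obtained from $w_n$ by one iteration of the incremental model. In the diagonal argument the intermediate points converge as well, because the signs are eventually fixed. The limit is again a run, and \eqref{transfer} holds with $h_n=\lambda_n$ and
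\[
\beta^2L=\frac{m^2K}{2000}\ge10^{-11}I^2D .
\]
Remark \ref{rem:ae} gives the last assertion.
\end{proof}

\begin{cor}\label{cor:inc}
Corollary \ref{cor:par} holds for Algorithm \ref{alg:inc}, with $10^{-11}I^3$ in place of $10^{-9}I^2$.
\end{cor}

\begin{proof}
Apply the proof of Corollary \ref{cor:par} to the instance just constructed, which also has an unused user.
\end{proof}

Hence, under the hypotheses of \cite[Corollary 4.1]{iiduka}, the second inequality in \eqref{claimed} can also fail infinitely often by a factor of order $I$.

\section{Conclusion and Future Work}\label{sec:con}

We determined, up to absolute constants, the worst asymptotic last-iterate error of the parallel and incremental subgradient methods for unconstrained least absolute deviations, for $I\ge750$, $d\ge4$, and step sizes satisfying Assumption \ref{as:step}. In terms of the effective step size $h_n$, both methods have worst-case error of order $I^2\min\{I,d\}h_n$. The classical order $I^2h_n$ is always attained along a subsequence. On the hard instances, the larger error recurs from almost every initial point, whatever subgradients are chosen.

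The numerical constants were not optimized. The hard instances are also badly scaled, since the speeds $\eta_1,\dots,\eta_K$ of their coordinates differ by a factor at least exponential in $K$. We do not know the worst case when the ratio $I/\sigma$ is polynomially bounded. The tracker depends on the order of its users, so our argument gives no corresponding bound for a random order. It would also be useful to determine the joint dependence on $I$, $d$, and an error-bound constant when the fixed point constraints of \cite{iiduka} are active at the solution.

\begin{thebibliography}{99}

\bibitem{bcc} J.-B. Baillon, P. L. Combettes, and R. Cominetti, There is no variational characterization of the cycles in the method of periodic projections, J. Funct. Anal. 262 (2012), 400--408.

\bibitem{beretta} G. Beretta, T. Cesari, R. Colomboni, and A. Paudice, A minimax analysis of the last iterate of the subgradient method in finite dimension, arXiv:2607.15980 (2026).

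\bibitem{bno} D. P. Bertsekas, A. Nedi\'c, and A. E. Ozdaglar, Convex Analysis and Optimization, Athena Scientific, 2003.

\bibitem{harvey} N. J. A. Harvey, C. Liaw, Y. Plan, and S. Randhawa, Tight analyses for non-smooth stochastic gradient descent, Conference on Learning Theory (2019); arXiv:1812.05217.

\bibitem{hoffman} A. J. Hoffman, On approximate solutions of systems of linear inequalities, J. Res. Nat. Bur. Standards 49 (1952), 263--265.

\bibitem{iiduka} H. Iiduka, Convergence analysis of iterative methods for nonsmooth convex optimization over fixed point sets of quasi-nonexpansive mappings, Math. Program. 159 (2016), 509--538; arXiv:1510.06148.

\bibitem{koren} T. Koren and S. Segal, Open problem: Tight convergence of SGD in constant dimension, Conference on Learning Theory (2020).

\bibitem{kornowski} G. Kornowski and O. Shamir, Gradient descent's last iterate is often (slightly) suboptimal, arXiv:2604.13870 (2026).

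\bibitem{liulu} D. Liu and Z. Lu, The convergence rate of SGD's final iterate: Analysis on dimension dependence, arXiv:2106.14588 (2021).

\bibitem{liuzhou} Z. Liu and Z. Zhou, Improved last-iterate convergence of shuffling gradient methods for nonsmooth convex optimization, arXiv:2505.23056 (2025).

\bibitem{nedic} A. Nedi\'c and D. P. Bertsekas, Incremental subgradient methods for nondifferentiable optimization, SIAM J. Optim. 12 (2001), 109--138.

\bibitem{zamani} M. Zamani and F. Glineur, Exact convergence rate of the last iterate in subgradient methods, arXiv:2307.11134 (2023).

\end{thebibliography}

\end{document}
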